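# SMOOTHNESS OF VALUE AND POLICY FUNCTIONS IN INFINITE-HORIZON OPTIMIZATION PROBLEMS: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounted infinite-horizon optimization problems with a smooth, strongly concave reward are studied. Gnecco and Sanguineti proved that the optimal policy and the gradient of the value function are Lipschitz continuous, and that the policy and the value function extend to Bessel potentials of orders one and two, respectively. A short self-contained proof is given. A single inequality, obtained by comparing two optimal transitions, provides both the Lipschitz estimate and an explicit extension of the value function. No envelope theorem, extension theorem, or multiplier theorem is invoked. The local version of the result follows from the same inequality, under weaker hypotheses than the original ones.

**AMS Classification:** 90C39, 46N10, 46E35

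**Keywords:** Dynamic programming, Infinite horizon, Strong concavity, Lipschitz policies, Bessel potentials.

## 1. INTRODUCTION

Given a *state space* $X\subset\mathbb R^d$, a *correspondence* $D\subseteq X\times X$, a *transition reward* $h:D\to\mathbb R$, and a *discount factor* $\beta\in(0,1)$, the object of this paper is

$$
\begin{aligned}
\text{Problem }\Sigma_\infty:\quad J^o(x_0)&=\sup\Big\{\sum_{t=0}^\infty\beta^t h(x_t,x_{t+1})\Big\}\\
\text{s.t.}\quad &(x_t,x_{t+1})\in D,\quad t=0,1,\dots
\end{aligned}
$$

The *value function* $J^o$ and the *optimal policy* $g^o$, which maps a state to its best successor, usually have to be approximated. Their smoothness determines which approximators are suitable.

The main structural result of Gnecco and Sanguineti is the global smoothness theorem [8, Proposition 5.2]. It states that, for $D=X\times X$ and a concave reward with non-singular Hessian, $g^o$ and $\nabla J^o$ are Lipschitz continuous and $g^o$ and $J^o$ are restrictions of Bessel potentials. Its proof combines four theorems: Montrucchio's on Lipschitz policies [11], the envelope theorem of Benveniste and Scheinkman [2], Stein's extension theorem [15, Chapter VI], and Calderón's identification of Sobolev and Bessel potential spaces [4]. The local counterpart [8, Proposition 5.6] relies on Montrucchio's differentiability theorem [12].

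We prove both results in full without any of these theorems. The idea is to establish inequality (5) below before anything is known about the differentiability of $J^o$. Symmetrizing it gives the Lipschitz estimate for $g^o$. Substituting it into a min-max formula shows that $J^o$ is the restriction of a function with Lipschitz gradient on all of $\mathbb R^d$. The error-propagation estimates and the finite-horizon results of [8] are not reconsidered here.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 contains the inequality and its two consequences. The global and local results are deduced in Section 5, and Section 6 compares the argument with the available ones. The Appendix proves the only nontrivial fact about Bessel potentials that we need.

## 2. A SHORT SURVEY OF RELATED RESULTS

The following works are the closest to ours or are the sources of devices used below. None of their theorems is assumed.

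- Lipschitz continuity of optimal policies under strong concavity is due to Montrucchio [11]. Differentiability of interior policies was proved by Santos [14] and, through the Thompson metric, in [12]. That the value function inherits strong concavity from the reward is familiar from this literature.
- Static versions of the Lipschitz estimates are standard; see [9, Lemma 4.3] and [10, Lemma B.7]. They are obtained by adding two optimality inequalities, as we also do, and then using an envelope theorem of Danskin's type [7].
- Explicit extensions with Lipschitz gradient are given by Taylor, Hendrickx, and Glineur [17] for finite sets, and in [1, 6] for arbitrary sets. Formula (4) is the concave version of the construction in [17, Remark 2]. It is a conjugate form of the one in [1, Theorem 2.4]. Its smoothness is that of the conjugate of a strongly convex function, and we include the classical proof.
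- The Appendix combines the method of rotations of Calderón and Zygmund [5] with the even-exponent argument of M. Riesz [13] and Bochner [3].

## 3. NOTATIONS AND PRELIMINARIES

Let $D(x)\triangleq\{y:(x,y)\in D\}$. Our standing hypothesis is [8, Assumption 5.1].

**Assumption 3.1.** *The sets $X$ and $D$ are compact and convex, with nonempty interiors; $D(x)\neq\emptyset$ for every $x\in X$; and $h$ is continuous and concave.*

We use the basic facts of dynamic programming [16, Chapter 4]. Bellman's operator $(Tf)(x)\triangleq\sup_{y\in D(x)}[h(x,y)+\beta f(y)]$ is a contraction on the bounded functions, with fixed point $J^o$. Thus

$$
J^o(x)=\sup_{y\in D(x)}Q^o(x,y),\qquad Q^o(x,y)\triangleq h(x,y)+\beta J^o(y),\tag{1}
$$

and the optimal policies are those attaining this supremum. Partial maximization preserves concavity, so $J^o=\lim_n T^n0$ is concave. In particular, it is continuous on $\operatorname{int}(X)$.

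We write $\nabla_1$ for the gradient in the first vector argument. By $h\in\mathcal C^2(D)$ we require only that the derivatives up to order two extend continuously from $\operatorname{int}(D)$ to $D$. A function $f$ on a convex set is *$\alpha$-concave* if $f+\frac\alpha2\|\cdot\|^2$ is concave, that is, if

$$
f((1-t)z+tz')\ge(1-t)f(z)+tf(z')+\tfrac\alpha2\,t(1-t)\|z-z'\|^2,\qquad 0\le t\le1.\tag{2}
$$

As in [8], the Fourier transform is $\hat f(s)=(2\pi)^{-d/2}\int e^{i\langle x,s\rangle}f(x)\,dx$. Let $\omega(s)\triangleq(1+\|s\|^2)^{1/2}$. The *Bessel potential space* $\mathcal B^r_p(\mathbb R^d)$ consists of the functions $f*G_r$ with $f\in\mathcal L_p(\mathbb R^d)$, where $G_r$ is the integrable kernel with $\hat G_r=(2\pi)^{-d/2}\omega^{-r}$. For $u,f\in\mathcal L_2(\mathbb R^d)$, the relation $u=f*G_r$ is equivalent to $\hat f=\omega^r\hat u$. Vector-valued functions are treated componentwise.

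**Lemma 3.2.** *Let $u:\mathbb R^d\to\mathbb R$ have compact support.*

*(i) If $u$ is Lipschitz continuous, then $u\in\mathcal B^1_p(\mathbb R^d)$ for $1\le p<\infty$.*

*(ii) If $u$ has a Lipschitz continuous gradient, then $u\in\mathcal B^2_p(\mathbb R^d)$ for $1\le p\le\infty$.*

**Proof.** (i) For $p>1$ this is a textbook fact [15, Chapter V, Theorem 3]. A direct proof for all $1\le p<\infty$ is given in the Appendix.

(ii) Lipschitz functions have bounded weak derivatives. So $f=u-\Delta u$ is bounded and compactly supported, and $\hat f=\omega^2\hat u$. ■

## 4. A ONE-STAGE PROBLEM

The next lemma asks for no differentiability in $y$. This is why it can be applied to $Q^o$.

**Lemma 4.1.** *Let $X,Y\subset\mathbb R^d$ be compact convex sets with nonempty interiors, and let $\alpha,L>0$. Let $Q:X\times Y\to\mathbb R$ be continuous, $\alpha$-concave, and differentiable in its first argument, with $\nabla_1Q$ $L$-Lipschitz on $X\times Y$. Denote by $g(x)$ the unique maximizer of $Q(x,\cdot)$ and set*

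$$
V(x)\triangleq Q(x,g(x)),\qquad q(x)\triangleq\nabla_1Q(x,g(x)),\qquad c\triangleq\alpha/L^2.\tag{3}
$$

*(i) The map $g$ is $(L/\alpha)$-Lipschitz on $X$.*

*(ii) The function*

$$
F(x)\triangleq\min_{s\in\mathbb R^d}\ \max_{u\in X}\Big[V(u)+\langle s,x-u\rangle+\frac c2\|s-q(u)\|^2\Big],\qquad x\in\mathbb R^d,\tag{4}
$$

*coincides with $V$ on $X$ and has a $(1/c)$-Lipschitz gradient on $\mathbb R^d$.*

**Proof.** Let $z(x)\triangleq(x,g(x))$. Fix $x,u\in X$ and, for $0<t<1$, put $(x_t,y_t)=(1-t)z(x)+tz(u)$. By (2) and $Q(x,y_t)\le V(x)$,

$$
V(u)-V(x)+\frac\alpha2(1-t)\|z(x)-z(u)\|^2\le\frac{Q(x_t,y_t)-V(x)}{t}\le\frac{Q(x_t,y_t)-Q(x,y_t)}{t}.
$$

By the mean value theorem and the continuity of $\nabla_1Q$, the last quotient tends to $\langle q(x),u-x\rangle$ as $t\to0$. Hence

$$
\boxed{\,V(u)+\langle q(x),x-u\rangle+\frac\alpha2\|z(x)-z(u)\|^2\le V(x)\,}\qquad(x,u\in X).\tag{5}
$$

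(i) Adding (5) to the same inequality with $x$ and $u$ exchanged, we get

$$
\alpha\|z(x)-z(u)\|^2\le\langle q(u)-q(x),x-u\rangle\le L\|z(x)-z(u)\|\,\|x-u\|.
$$

So $z$, and with it $g$, is $(L/\alpha)$-Lipschitz.

(ii) By (i), $V$ and $q$ are continuous, so the maximum in (4) exists; call it $\Phi(x,s)$. As a function of $s$, it is $\frac c2\|s\|^2$ plus a maximum of affine functions. It therefore has a unique minimizer $\sigma(x)$.

Let $x\in X$. The choice $u=x$ gives $\Phi(x,s)\ge V(x)$ for every $s$. Since $c\|q(x)-q(u)\|^2\le\alpha\|z(x)-z(u)\|^2$, inequality (5) gives $\Phi(x,q(x))\le V(x)$. Thus $F=V$ on $X$.

Now let $x,x'\in\mathbb R^d$. Applying (2) to the $c$-concave function $-\Phi(x,\cdot)$ at its maximizer and letting $t\to0$, we obtain

$$
F(x)+\frac c2\|\sigma(x')-\sigma(x)\|^2\le\Phi(x,\sigma(x'))=F(x')+\langle\sigma(x'),x-x'\rangle.
$$

Exchanging $x$ and $x'$ and adding shows, as in (i), that $\sigma$ is $(1/c)$-Lipschitz. The same two inequalities give

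$$
\langle\sigma(x'),x'-x\rangle\le F(x')-F(x)\le\langle\sigma(x),x'-x\rangle,
$$

so $F$ is differentiable and $\nabla F=\sigma$. ■

## 5. SMOOTHNESS OF THE VALUE AND OPTIMAL POLICY FUNCTIONS

### 5.1. The global result

The next statement contains [8, Proposition 5.2]. It adds the exponents $p=1$ in (i) and $p=\infty$ in (ii), and the extensions do not depend on $p$.

**Theorem 5.1.** *Under Assumption 3.1, suppose that $D=X\times X$ and that $h\in\mathcal C^2(D)$ has a non-singular Hessian at every point of $D$.*

*(i) The optimal policy $g^o$ is unique and Lipschitz continuous on $X$. It is the restriction of a function $\bar g$ that belongs to $\mathcal B^1_p(\mathbb R^d)$ for all $1\le p<\infty$.*

*(ii) The value function $J^o$ is continuous and has a Lipschitz continuous gradient on $X$. It is the restriction of a function $\bar J$ that belongs to $\mathcal B^2_p(\mathbb R^d)$ for all $1\le p\le\infty$.*

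**Proof.** The Hessian of $h$ is continuous, negative semidefinite, and non-singular on the compact set $D$. So its eigenvalues lie in a fixed interval $[-L,-\alpha]$ with $\alpha>0$. By (1),

$$
|J^o(x)-J^o(x')|\le\max_{y\in X}|h(x,y)-h(x',y)|,
$$

so the concave function $J^o$ is continuous on $X$. Hence $Q^o$ is continuous and $\alpha$-concave, and $\nabla_1Q^o=\nabla_1h$ is $L$-Lipschitz.

Apply Lemma 4.1 with $Q=Q^o$ and $Y=X$. It shows that the unique optimal policy $g^o$ is $(L/\alpha)$-Lipschitz and that $J^o=F|_X$, where $\nabla F$ is $(L^2/\alpha)$-Lipschitz on $\mathbb R^d$.

Let $P$ be the nearest-point projection onto $X$, which is $1$-Lipschitz, and let $\chi\in\mathcal C_0^\infty(\mathbb R^d)$ equal $1$ on $X$. By Lemma 3.2, the functions

$$
\bar g\triangleq\chi\cdot(g^o\circ P),\qquad\bar J\triangleq\chi F
$$

are the required extensions. ■

### 5.2. The local result

For a general correspondence we need only the following part of [8, Assumptions 5.3–5.5].

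**Assumption 5.2.** *The reward $h$ belongs to $\mathcal C^2(\operatorname{int}(D))$. There exist an open set $\Omega\subset X$, a continuous optimal policy $g^o$ on $\Omega$, and $A_1,A_2>0$ such that every point $(x,y)$ of*

$$
U\triangleq\{(x,y):x\in\Omega,\ \|y-g^o(x)\|<A_1\}
$$

*satisfies*

*(i) $y\in D(x)\cap\Omega$;*

*(ii) $(a,b)'\,\nabla^2h(x,y)\,(a,b)\le-A_2\|a\|^2$ for all $a,b\in\mathbb R^d$.*

Here $h$ need not be strongly concave in $y$. The missing curvature is supplied by the term $\beta J^o(y)$.

**Proposition 5.3.** *Under Assumptions 3.1 and 5.2, let $K\subset\Omega$ be compact.*

*(i) On $K$, $g^o$ coincides with a function that belongs to $\mathcal B^1_p(\mathbb R^d)$ for all $1\le p<\infty$.*

*(ii) On $K$, $J^o$ coincides with a function that belongs to $\mathcal B^2_p(\mathbb R^d)$ for all $1\le p\le\infty$.*

**Proof.** The set $U$ is open and contained in $D$. Fix $\bar x\in\Omega$ and a closed ball $Y$ centered at $g^o(\bar x)$, of radius less than $A_1$. By continuity of $g^o$, every sufficiently small closed ball $B$ centered at $\bar x$ satisfies $B\times Y\subset U$ and $g^o(B)\subset Y$. Then

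$$
J^o(x)=\max_{y\in Y}Q^o(x,y),\qquad x\in B.
$$

The function $h(x,y)+\frac{A_2}2\|x\|^2$ is concave on $B\times Y$. Adding $\beta J^o(y)$ and maximizing over $y$ shows that $J^o$ is $A_2$-concave on $B$.

So $J^o$ is $A_2$-concave near every point of $\Omega$, in particular near $g^o(\bar x)\in\Omega$. Shrink $Y$ until $J^o$ is $A_2$-concave on it, and shrink $B$ accordingly. On $B\times Y$, the function $Q^o$ is now continuous and $\beta A_2$-concave, and $\nabla_1Q^o=\nabla_1h$ is Lipschitz. By Lemma 4.1, $J^o$ is differentiable near $\bar x$, and $g^o$ and $\nabla J^o$ are Lipschitz there.

Take $\chi\in\mathcal C_0^\infty(\Omega)$ equal to $1$ on $K$, and extend $\chi g^o$ and $\chi J^o$ by zero. Then $\chi g^o$ and $\nabla(\chi J^o)$ are locally Lipschitz and compactly supported, hence Lipschitz. Lemma 3.2 completes the proof. ■

**Remark 5.4.** Taking $K=\operatorname{cl}(\Omega_1)$ gives [8, Proposition 5.6]. The $\mathcal C^1$ boundary of $\Omega_1$ required there is not needed, nor are the uniform conditions on $\nabla^2h$ in [8, Assumption 5.5 (ii)]. We do not reprove the differentiability of $g^o$ established in [12], which is not part of that statement.

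## 6. COMPARISON WITH THE KNOWN PROOFS

### 6.1. The original proof

Each theorem invoked in [8] is replaced by a short computation or is no longer needed.

- Montrucchio's Lipschitz theorem is replaced by the sum of two copies of (5).
- The envelope theorem is not needed, since $J^o=F|_X$ gives differentiability up to the boundary.
- Stein's extension operator, built from regularized distances and partitions of unity, is replaced by a projection and formula (4).
- Calderón's theorem, whose standard proof uses singular integral theory, is replaced by Lemma 3.2. For the value function this takes one line and covers all exponents.
- In the local case, the Thompson-metric argument is replaced by the observation that $J^o$ is strongly concave near the next state.

### 6.2. A route through later results

We know of no later proof of the theorem. The shortest one we can assemble from the literature starts from a Lipschitz estimate for the maximizer and an envelope theorem, as in [9, 10]. It then verifies a Whitney-type condition for $(J^o,\nabla J^o)$, applies the extension theorem of [1], and ends with Calderón's theorem. The extension theorem rests in turn on the regularity of convex envelopes and on a second-difference criterion for Lipschitz gradients.

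In our proof, the first three steps merge into the single inequality (5), because its quadratic term controls the increments of both the policy and the candidate gradient $q$. The extension is then checked by the two substitutions $u=x$ and $s=q(x)$, with no convex envelope or duality theorem.

## APPENDIX

We prove Lemma 3.2 (i) from Plancherel's theorem. Norms $\|\cdot\|_p$ are those of $\mathcal L_p=\mathcal L_p(\mathbb R^d)$.

Let $u$ be Lipschitz with compact support. As $u$ and $\nabla u$ are square integrable, $\hat f=\omega\hat u$ defines $f\in\mathcal L_2$. Since $|f|^p\le|f|+|f|^{2k}$ for $1\le p\le2k$, it suffices to show that $f\in\mathcal L_1$ and that $f\in\mathcal L_{2k}$ for every integer $k\ge2$.

**(a) The exponent $1$.** For every multi-index $\gamma$, the function $x^\gamma u$ is Lipschitz with compact support, so $\omega\,\partial^\gamma\hat u\in\mathcal L_2$. Each derivative of $\omega$ is bounded by a multiple of $\omega$, so all derivatives of $\hat f$ lie in $\mathcal L_2$. Hence $(1+\|x\|^2)^df\in\mathcal L_2$, and the Cauchy–Schwarz inequality gives $f\in\mathcal L_1$.

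**(b) The exponent $2k$.** We show that

$$
\|f\|_{2k}\le C_d\,k\,\big(\|u\|_{2k}+\|\nabla u\|_{2k}\big).\tag{6}
$$

Mollifying $u$ mollifies $f$ and does not increase the right-hand side. By Fatou's lemma we may therefore assume $u\in\mathcal C_0^\infty(\mathbb R^d)$.

For a unit vector $\theta=(\theta_0,\theta')\in\mathbb R\times\mathbb R^d$, let $\ell(s)\triangleq\theta_0+\langle\theta',s\rangle$ and define $a,b\in\mathcal L_2\cap\mathcal L_\infty$ by

$$
\hat a=\max(\ell,0)\,\hat u,\qquad\hat b=\max(-\ell,0)\,\hat u.
$$

Then $a-b=\theta_0u+i\langle\theta',\nabla u\rangle$. By rotation invariance, the mean of $|\ell(s)|=|\langle\theta,(1,s)\rangle|$ over the unit sphere is $\kappa_d\,\omega(s)$, with $\kappa_d>0$. So, by Fubini's theorem, the mean of $a+b$ over $\theta$ is $\kappa_df$.

The transforms of the powers $a^k$ and $b^k$ are multiples of the $k$-fold convolutions of $\hat a$ and $\hat b$. They vanish outside the disjoint sets $\{k\theta_0+\langle\theta',s\rangle>0\}$ and $\{k\theta_0+\langle\theta',s\rangle<0\}$, respectively. Hence $a^k$ and $b^k$ are orthogonal in $\mathcal L_2$. With $m\triangleq\max(|a|,|b|)$, we have $|a^k-b^k|\le k|a-b|\,m^{k-1}$, and Hölder's inequality gives

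$$
\|m\|_{2k}^{2k}\le\|a^k\|_2^2+\|b^k\|_2^2=\|a^k-b^k\|_2^2\le k^2\|a-b\|_{2k}^2\,\|m\|_{2k}^{2k-2}.
$$

Therefore

$$
\|a+b\|_{2k}\le2\|m\|_{2k}\le2k\|a-b\|_{2k}\le2k\big(\|u\|_{2k}+\|\nabla u\|_{2k}\big).
$$

Averaging over $\theta$ and using Minkowski's inequality, we obtain (6) with $C_d=2/\kappa_d$. ■

## REFERENCES

[1] D. Azagra, E. Le Gruyer, and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. of Functional Analysis **274** (2018), 3003–3032; arXiv:1706.02235.

[2] L. M. Benveniste and J. A. Scheinkman, *On the differentiability of the value function in dynamic models of economics*, Econometrica **47** (1979), 727–732.

[3] S. Bochner, *Generalized conjugate and analytic functions without expansions*, Proc. Nat. Acad. Sci. USA **45** (1959), 855–857.

[4] A. P. Calderón, *Lebesgue spaces of differentiable functions and distributions*, Proc. Sympos. Pure Math., vol. IV, pp. 33–49, American Mathematical Society, 1961.

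[5] A. P. Calderón and A. Zygmund, *On singular integrals*, American J. of Mathematics **78** (1956), 289–309.

[6] A. Daniilidis, M. Haddou, E. Le Gruyer, and O. Ley, *Explicit formulas for $C^{1,1}$ Glaeser–Whitney extensions of 1-fields in Hilbert spaces*, arXiv:1706.01721, 2017.

[7] J. M. Danskin, *The theory of max-min and its application to weapons allocation problems*, Springer, 1967.

[8] G. Gnecco and M. Sanguineti, *Value and policy function approximations in infinite-horizon optimization problems*, J. of Dynamical Systems and Geometric Theories **6** (2008), 123–147.

[9] T. Lin, C. Jin, and M. I. Jordan, *On gradient descent ascent for nonconvex-concave minimax problems*, Proc. 37th Int. Conf. on Machine Learning, 2020; arXiv:1906.00331.

[10] J. Mairal, *Optimization with first-order surrogate functions*, Proc. 30th Int. Conf. on Machine Learning, 2013; arXiv:1305.3120.

[11] L. Montrucchio, *Lipschitz continuous policy functions for strongly concave optimization problems*, J. of Mathematical Economics **16** (1987), 259–273.

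[12] L. Montrucchio, *Thompson metric, contraction property and differentiability of policy functions*, J. of Economic Behavior and Organization **33** (1998), 449–466.

[13] M. Riesz, *Sur les fonctions conjuguées*, Mathematische Zeitschrift **27** (1928), 218–244.

[14] M. S. Santos, *Smoothness of the policy function in discrete time economic models*, Econometrica **59** (1991), 1365–1382.

[15] E. M. Stein, *Singular integrals and differentiability properties of functions*, Princeton University Press, 1970.

[16] N. L. Stokey, R. E. Lucas, and E. C. Prescott, *Recursive methods in economic dynamics*, Harvard University Press, 1989.

[17] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Mathematical Programming **161** (2017), 307–345; arXiv:1502.05666.
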